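# How Many Clusters of Comparables? Sharp Worst-Case Bias of Cluster-while-Estimate Forecasts under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Problem definition:** The cluster-while-estimate method of Baardman et al. (2017) assigns each past product to the regression model that best fits its sales. It then forecasts a new product by averaging these models with predicted label probabilities. We ask how biased this forecast is, and how the bias depends on the number of fitted clusters.

**Academic / Practical Relevance:** Hard clustering is known to distort the fitted models. Existing guarantees concern fitted values or lists of predictions, or assume unrestricted models. They do not determine how much distortion survives in the average.

**Methodology:** We assume $s$ true clusters and isotropic Gaussian noise of common variance $\sigma^2$. We fit $\ell\ge s$ models from any class that contains the true models and is closed under adding constants. We isolate the squared bias that remains at the minimum of the population loss when the label probabilities are exact.

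**Results:** Let $s\ge2$. For scalar sales and $\ell=s$, the worst-case squared bias is exactly $(1-D_\ell)\sigma^2$, where $D_\ell$ is the optimal $\ell$-point quantization error of a standard normal. For general $\ell$ it is of order $\sigma^2(s/\ell)^3$, one power better than the bound given by the loss. For sales in a fixed dimension $d\ge2$ it is of order $\sigma^2(s/\ell)^{4/d}$. The upper bounds need no separation between clusters and no minimum cluster size.

**Managerial Implications:** Even the correct number of clusters can leave a bias comparable to the noise. Extra clusters reduce the worst case quickly, provided that their label probabilities can be learned.

**Key words:** New Products, Forecasting, Clusterwise Regression, Over-Clustering, Quantization, LASSO

## 1. Introduction

A new product has no sales history, so its forecast must come from other products. Baardman et al. (2017) build this forecast in three stages. They cluster past products while fitting a regression to each cluster, train a classifier on the resulting labels, and weight the regressions by the classifier's probabilities.

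The first stage sees the sales, and so it partly clusters the noise. A product that sold well by chance joins a cluster with a high forecast. A natural response is to keep the number of clusters small, ideally equal to the true number. However, the third stage averages the models again, and their errors may cancel. We ask: *how much of the clustering error reaches the new product's forecast, and how many clusters does it take to remove it?*

### 1.1. Contributions

All results assume the Gaussian model (1) below. Except in Theorem 3, they concern the population loss and exact label probabilities.

- **Exact cost of the true number of clusters:** For scalar sales and $\ell=s\ge2$ exact clusters, the worst-case squared bias of a loss minimizer is $(1-D_\ell)\sigma^2$. This is $2\sigma^2/\pi$ for two clusters and tends to $\sigma^2$ as $\ell$ grows (Theorem 4).

- **Sharp rate for over-clustering:** For $\ell\ge s\ge2$, the worst case is $\sigma^2(s/\ell)^{\min\{3,4/d\}}$, up to factors that depend only on the sales dimension $d$ (Theorems 1 and 5). The upper bound covers affine models, trees and forests, and it tolerates misspecification as large as the noise. The lower bound needs only one feature and affine models.

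- **Guarantees without global optimality:** For scalar sales, the squared bias of any fitted models is at most a universal constant times $s$ times the largest loss reduction available from one more model (Theorem 1). In every dimension, adding approximately best models one at a time attains the sharp rate after a logarithmic burn-in (Theorem 2).

- **Finite-sample bound for new products:** For scalar sales and bounded features and coefficients, we bound the out-of-sample error of the globally solved LASSO problem. The classifier's excess log-loss enters as a separate term (Theorem 3).

### 1.2. Literature Review

Our work draws on three streams of literature. The first is clusterwise regression (Späth 1979). Gitman et al. (2018) study the classifier-weighted forecast empirically. The error bounds of Baardman et al. (2017) concern the fitted values of past products. We do not use those bounds, because their proofs apply a concentration lemma for a fixed assignment to the fitted assignment, which depends on the noise. The bias and overfitting of hard assignments are well documented (Bryant and Williamson 1978, Brusco et al. 2008). Ghosh et al. (2022) give generalization bounds for the loss of the best prediction in a list. Hu and Ahn (2026) prove approximation floors for hard partitions of the feature space, whereas our clusters are defined by outcomes.

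The second stream is winner-takes-all learning, which minimizes the same loss. With unrestricted models, each prediction is the conditional mean of its cell, and the weighted average is unbiased (Rupprecht et al. 2017, Letzelter et al. 2024). This argument fails for restricted classes such as affine models. Letzelter et al. also derive the rate $\ell^{-2/d}$ for the loss. By Jensen's inequality the loss bounds the squared bias, and this is the best earlier bound we know for restricted classes. Our exponent is larger in every dimension.

The third stream is quantization. That noise smooths a quantizer's bias is the idea behind dithering (Gray and Stockham 1993). Lemaire et al. (2020) give second-order error bounds for expectations under the distribution for which a quantizer is optimal. Graf et al. (2008, 2012) bound the effect of adding or removing a point, and Luschgy and Pagès (2015) analyze greedy insertion. Our bound on $\Lambda$ in Lemma 1 and the recursion in Theorem 2 adapt their arguments. Those works treat one distribution and a freely chosen codebook. Here, the same models supply the codebook of every product, so each product's codebook may be far from optimal. Exchanging fitted and true models is an idea from local search (Arya et al. 2004).

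## 2. Motivation from a Niche Segment

An informal example suggests the answer. Suppose that most products have sales $\mathcal N(0,1)$ after centering, while a niche with share $t/M^2$ has sales $\mathcal N(M,1)$, where $M$ is large. Fit two constant models. Giving one model to the niche saves about $t$ in loss. Using both to split the noise of the main segment saves $2/\pi$. If $t<2/\pi$, the niche is ignored. Its forecast is then off by about $M$, which adds $t$ to the mean squared error.

With $\ell$ models, the loss in the main segment is of order $\ell^{-2}$, and the last model saves an amount of order $\ell^{-3}$. A niche worth less than that is still ignored. We will show that, for scalar sales, no instance does worse by more than a constant factor.

## 3. Over-Clustered Forecasting Model

### 3.1. General Model

A product has features $X$, a latent cluster $J\in\{1,\dots,s\}$, and sales $Y\in\mathbb R^d$. The case $d=1$ is that of Baardman et al., and larger $d$ describes sales over several periods. Let $\mathcal F$ be a class of square-integrable $\mathbb R^d$-valued functions of $X$ that is closed under adding constant vectors. We assume that, for some $f_1^*,\dots,f_s^*\in\mathcal F$,

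$$Y=F+\sigma\epsilon,\qquad |F-f_J^*(X)|\le\sigma,\tag{1}$$

where $\epsilon\sim\mathcal N(0,I_d)$ is independent of $W=(X,J,F)$ and $|\cdot|$ is the Euclidean norm. We call the model *exact* if $F=f_J^*(X)$. The joint law of $(X,J)$ is arbitrary, and clusters may be empty.

The symbols $a$ and $A$ denote positive constants that depend only on $d$ and may change between occurrences. We set

$$\theta=\min\{1,4/(d+2)\},\qquad \kappa=(1+2/d)\,\theta=\min\{3,4/d\}.$$

### 3.2. Loss on Past Products

For a list $f=(f_1,\dots,f_\ell)\in\mathcal F^\ell$, define

$$L(f)=\mathbb E\min_k|Y-f_k(X)|^2,\qquad L_\ell=\inf_{f\in\mathcal F^\ell}L(f).\tag{2}$$

This is the population version of the cluster-while-estimate objective without its penalty. The largest gain from one more model is $\Delta(f)=L(f)-\inf_{h\in\mathcal F}L(f_1,\dots,f_\ell,h)$.

### 3.3. Bias for New Products

Let $K$ be the smallest index attaining the minimum in (2). The classifier estimates $p_k(x)=\mathbb P(K=k\mid X=x)$. With these exact probabilities, the forecast and its squared bias are

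$$g_f(x)=\sum_kp_k(x)f_k(x),\qquad \mathcal E(f)=\mathbb E\big|g_f(X)-\mathbb E[Y\mid X]\big|^2.\tag{3}$$

Thus $\mathcal E(f)$ is the excess mean squared error over the best possible forecast. In all proofs except that of Theorem 3, we rescale so that $\sigma=1$.

For a finite nonempty $C\subset\mathbb R^d$, let $\delta_C(y)$ be the distance from $y$ to $C$ and let $q_C(y)$ be a nearest point. Put

$$\Lambda(C)=\mathbb E\,\delta_C(\epsilon)^2,\qquad b(C)=\mathbb E[\epsilon-q_C(\epsilon)],\qquad D_N=\min_{|C|\le N}\Lambda(C).$$

Each product sees the codebook $C_W=\{f_k(X)-F:k\le\ell\}$. Since $\mathbb E[Y\mid X]-g_f(X)=\mathbb E[b(C_W)\mid X]$, we have

$$L(f)=\mathbb E\,\Lambda(C_W),\qquad \mathcal E(f)\le\mathbb E|b(C_W)|^2,\tag{4}$$

with equality on the right when $W$ is a function of $X$.

We use two standard facts. First, $\delta_C^2$ is locally Lipschitz, with gradient $2(y-q_C(y))$ almost everywhere. Gaussian integration by parts (Stein 1981) therefore gives

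$$b(C)=\tfrac12\,\mathbb E[\epsilon\,\delta_C(\epsilon)^2].\tag{5}$$

The second is Zador's theorem (Graf and Luschgy 2000, Theorems 4.12 and 6.2). If $p\ge0$ and $\int(1+|y|^3)p<\infty$, then the minima below are attained and

$$N^{2/d}\min_{|C|\le N}\int\delta_C^2\,p\ \longrightarrow\ Q_d\|p\|_\gamma,\qquad \gamma=\frac d{d+2},\tag{6}$$

where $0<Q_d<\infty$ and $\|p\|_\gamma=(\int p^\gamma)^{1/\gamma}$. In particular, $aN^{-2/d}\le D_N\le AN^{-2/d}$.

## 4. Analytical Bounds on the Bias

We first show that a biased codebook gains much from a random new point. We then show that removing a point costs little on average. Near the optimum, the gain cannot greatly exceed the cost.

Let $w$ be the probability density proportional to $e^{-|z|}$, and define

$$\Psi(C)=\int\big[\Lambda(C)-\Lambda(C\cup\{z\})\big]\,w(z)\,dz.$$

**LEMMA 1.** *For every finite nonempty $C$,*

$$|b(C)|^2\le A\big(\Psi(C)+\Psi(C)^\theta\big),\qquad \Lambda(C)\le A\big(\Psi(C)+\Psi(C)^{2/(d+2)}\big).$$

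**Proof.** Drop $C$ from the notation. We have $\Psi=\mathbb E\int(\delta(\epsilon)^2-|v|^2)_+\,w(\epsilon+v)\,dv$ and $w(\epsilon+v)\ge e^{-|\epsilon|}w(v)$. Restricting the integral to $|v|\le\delta(\epsilon)/2$ gives

$$\Psi\ge a\,\mathbb E\big[e^{-|\epsilon|}\,\delta(\epsilon)^2\min\{\delta(\epsilon),1\}^d\big].\tag{7}$$

Suppose first that $\delta(0)\ge2$. Then $\delta\ge\delta(0)/2\ge1$ on the unit ball, so $\Psi\ge a\,\delta(0)^2$. Hence $|b|^2\le\Lambda\le2\delta(0)^2+2d\le A\Psi$.

Now suppose that $\delta(0)<2$. Then $\delta(y)\le2+|y|$, so $\min\{\delta(y),1\}\ge\delta(y)/(2+|y|)$. With $\omega(y)=e^{-|y|}(2+|y|)^{-d}$, (7) gives $\Psi\ge a\,\mathbb E[\omega(\epsilon)\delta(\epsilon)^{d+2}]$. By Hölder's inequality,

$$\mathbb E[(1+|\epsilon|)\delta^2]\le\big(\mathbb E[\omega\delta^{d+2}]\big)^{\frac2{d+2}}\Big(\mathbb E\big[(1+|\epsilon|)^{\frac{d+2}d}\omega^{-\frac2d}\big]\Big)^{\frac d{d+2}}\le A\Psi^{\frac2{d+2}}.$$

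This bounds $\Lambda$, and by (5) it also bounds $|b|$. The lemma follows for $d\ge2$. For $d=1$, we also have $|b|^2\le\Lambda\le10$, so $|b|^2\le A|b|^{3/2}\le A\Psi$. ∎

**LEMMA 2.** *Let $C$ have entries $c_0,c_1,\dots,c_N$, possibly repeated, with $|c_0|\le1$. Let $C^{-k}$ omit entry $k$. Then*

$$\sum_{k=1}^N\big[\Lambda(C^{-k})-\Lambda(C)\big]\le130\,\Lambda(C).$$

**Proof.** Fix $k\ge1$, write $c=c_k$, and let $h$ be the distance from $c$ to the nearest other entry. If $h=0$, deletion costs nothing. Otherwise, let $V$ be the open Voronoi cell of $c$, let $\Gamma$ be the standard Gaussian measure, and put $\Lambda_k=\int_V|y-c|^2d\Gamma$.

Set $\rho=h/6$ and $v=c/|c|$, taking any unit vector if $c=0$. Let $U$ be the open ball of radius $\rho$ around $c$, and let $U'=U-2\rho v$. Points of $U'$ lie at distance between $\rho$ and $h/2$ from $c$, so $U'\subset V\setminus U$.

We claim that $\Gamma(U)\le2\Gamma(U')$. If $|c|\ge2\rho$, every $y\in U$ has $y\cdot v\ge\rho$. Then $|y-2\rho v|\le|y|$, so the translation does not decrease the density. If $|c|<2\rho$, then $6\rho=h\le|c|+1$ forces $\rho<1/4$. All points of $U'$ then have norm below $3/4$, where the density exceeds half of its maximum. This proves the claim.

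It follows that $\Gamma(V)\le3\Gamma(V\setminus U)\le3\Lambda_k/\rho^2$, that is, $h^2\Gamma(V)\le108\Lambda_k$. Deleting $c$ changes the distance only on $V$, where it becomes at most $|y-c|+h$. By the Cauchy–Schwarz inequality, the cost is at most

$$2h\sqrt{\Gamma(V)\Lambda_k}+h^2\Gamma(V)\le130\Lambda_k.$$

The cells are disjoint, so summing over $k$ completes the proof. ∎

Lemma 2 needs an entry near the origin. The true models supply one for all products at once.

**PROPOSITION 1.** *Under (1), for $\ell\ge s$,*

$$L_\ell\le A\sigma^2(s/\ell)^{2/d},\qquad L_\ell-L_{\ell+s}\le520\,(s/\ell)\,L_\ell.$$

**Proof.** Given $W$, the vector $Y-f_J^*(X)$ is normal with identity covariance and a mean of norm at most $1$. Its density is therefore at most $Ae^{-|y|^2/4}$. Take an optimal $\lfloor\ell/s\rfloor$-point set for $\mathcal N(0,2I_d)$, and add each of its points to each true model. By (6), this list proves the first bound.

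The second bound is trivial if $\ell<2s$. Otherwise, take any list of $\ell+s$ models and append the $s$ true models, which we protect. Then delete $2s$ unprotected models, one at a time. At each step at least $\ell-s\ge\ell/2$ unprotected models remain. Apply Lemma 2 given $W$, with $c_0=f_J^*(X)-F$, and take expectations. Some deletion multiplies the loss by at most $1+260/\ell$. The final list has $\ell$ models, so $L_\ell\le e^{520s/\ell}L_{\ell+s}$. Now use $e^{-x}\ge1-x$. ∎

**THEOREM 1.** *Assume (1), and let $f\in\mathcal F^\ell$ be any list.*

1. *With $u=s\Delta(f)/\sigma^2$, we have $\mathcal E(f)\le A\sigma^2(u+u^\theta)$.*
2. *If $\ell\ge s$ and $\eta=(L(f)-L_\ell)/\sigma^2$, then $\mathcal E(f)\le A\sigma^2\big[(s/\ell)^\kappa+\eta+\eta^\theta\big]$.*

*In particular, for scalar sales, $\mathcal E(f)\le As\Delta(f)$, and for $\ell\ge s$,*

$$\mathcal E(f)\le A\big[\sigma^2(s/\ell)^3+L(f)-L_\ell\big].$$

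**Proof.** We bound the bias by the gain from shifted true models, and then bound that gain in two ways.

(Step 1) Define

$$G(f)=L(f)-\inf_{z\in\mathbb R^d}L(f_1,\dots,f_\ell,\,f_1^*+z,\dots,f_s^*+z).$$

The appended models add the point $c_0+z$ to $C_W$, where $c_0=f_J^*(X)-F$. Average over $z\sim w$, and use $w(z-c_0)\ge e^{-1}w(z)$. This gives $G(f)\ge e^{-1}\mathbb E\,\Psi(C_W)$. By (4), Lemma 1 and Jensen's inequality,

$$\mathcal E(f)\le A\big(G(f)+G(f)^\theta\big),\qquad L(f)\le A\big(G(f)+G(f)^{2/(d+2)}\big).\tag{8}$$

(Step 2) For each product, the gain from several new models is the largest of their separate gains, and hence at most their sum. Thus $G(f)\le s\Delta(f)$, which proves the first claim.

(Step 3) Proposition 1 gives $G(f)\le L(f)-L_{\ell+s}\le\eta+A(s/\ell)^{1+2/d}$. Substituting in (8) proves the second claim. ∎

For scalar sales and a loss minimizer, the first claim gives $\mathcal E(f)\le As(L_\ell-L_{\ell+1})$. The slope of the loss curve thus controls the bias.

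This suggests building the list incrementally, as Bagirov et al. (2013) do for the loss:

1. Start from any single model $f^{(1)}$, such as the pooled regression.
2. For $t=1,\dots,\ell$, append to $f^{(t)}$ a model that reduces the loss by at least $\Delta(f^{(t)})/2$. Optionally, apply steps that do not increase the loss, such as alternating reassignment and refitting. Call the result $f^{(t+1)}$.
3. Return $f^{(\tau)}$, where the integer $\tau\in[\ell/2,\ell]$ minimizes $L(f^{(\tau)})-L(f^{(\tau+1)})$.

The algorithm uses neither $s$ nor $\sigma$. Each insertion is a nonconvex problem in one model, and we make no claim about its running time.

**THEOREM 2.** *Assume (1). There is a constant $A_0$, depending only on $d$, such that $\ell\ge A_0\,s\log(2+L(f^{(1)})/\sigma^2)$ implies $\mathcal E(f^{(\tau)})\le A\sigma^2(s/\ell)^\kappa$.*

**Proof.** Let $u_t=L(f^{(t)})>0$. We have $G(f^{(t)})\le s\Delta(f^{(t)})\le2s(u_t-u_{t+1})$. The second bound in (8) then gives

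$$u_t-u_{t+1}\ge(a/s)\min\{u_t,\,u_t^{1+d/2}\}.$$

While $u_t>1$, each step multiplies it by at most $e^{-a/s}$. If $A_0$ is large, then $u_t\le1$ for all $t\ge\ell/4$. From then on, convexity gives

$$u_{t+1}^{-d/2}-u_t^{-d/2}\ge\tfrac d2\,u_t^{-1-d/2}(u_t-u_{t+1})\ge a/s.$$

Hence $u_{\lceil\ell/2\rceil}\le A(s/\ell)^{2/d}$. The last stage compares at least $\ell/2$ decrements, whose sum is at most this value. Therefore $G(f^{(\tau)})\le A(s/\ell)^{1+2/d}$, and (8) completes the proof. ∎

## 5. Application to the LASSO Estimator

We now allow a finite sample and an imperfect classifier. Let $d=1$, $X\in[-1,1]^m$, and

$$\mathcal F=\{x\mapsto\alpha+\beta^\top x:\ \alpha\in\mathbb R,\ \|\beta\|_1\le R\}.$$

Assume (1), with true coefficients satisfying $|\alpha_j^*|+\|\beta_j^*\|_1\le R$. Put $T=2R+\sigma(1+\sqrt{\log n})$ and $B=T+R$. Given $n\ge3$ independent past products and $\lambda\ge0$, let $\hat f$ be a global solution of

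$$\min_{|\alpha_k|\le T,\ \|\beta_k\|_1\le R}\ \sum_{i=1}^n\min_{k\le\ell}(y_i-\alpha_k-\beta_k^\top x_i)^2+\lambda\sum_{k=1}^\ell\|\beta_k\|_1.\tag{9}$$

This is the linear problem of Baardman et al., with unpenalized intercepts and bounds on the coefficients.

Let $\hat p$ be any probabilistic classifier trained independently of the new product, and let $\hat y(x)=\sum_k\hat p_k(x)\hat f_k(x)$. The classifier's expected excess log-loss is

$$\mathrm{KL}=\mathbb E\sum_kp_k(X)\log\frac{p_k(X)}{\hat p_k(X)},$$

where $p$ denotes the exact label probabilities of $\hat f$.

**THEOREM 3.** *Under these assumptions, for $\ell\ge s$,*

$$\mathbb E\big(\hat y(X)-\mathbb E[Y\mid X]\big)^2\le A\left[\sigma^2\Big(\frac s\ell\Big)^3+\ell B^2\sqrt{\frac{\log(2m+2)}n}+\frac{\lambda\ell R}n\right]+4B^2\,\mathrm{KL}.$$

**Proof.** We show that $\hat f$ nearly minimizes $L$, and then account for the classifier.

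(Step 1) Take any $f\in\mathcal F^\ell$ and clip its intercepts to $[-T,T]$, obtaining a feasible list $\bar f$. Clipping satisfies $(u-\bar\alpha)^2\le(u-\alpha)^2+(|u|-T)_+^2$ for every real $u$. Also, $|Y-\beta_k^\top X|\le2R+\sigma+\sigma|\epsilon|$. Hence

$$L(\bar f)\le L(f)+\sigma^2\,\mathbb E\big(|\epsilon|-\sqrt{\log n}\big)_+^2\le L(f)+\sigma^2/\sqrt n.$$

(Step 2) After subtracting $y^2$, the loss is $\min_k\psi_y(f_k(x))$, where $\psi_y(v)=v^2-2yv$ is $2(B+|y|)$-Lipschitz on $[-B,B]$. Note that $\mathbb EY^2\le B^2$. By the contraction inequality with sample-dependent constants (Meir and Zhang 2003) and Massart's finite-class lemma, the Rademacher complexity of $\psi_y(f_1(x))$ over feasible $f_1$ is at most $4B^2\sqrt{2\log(2m+2)/n}$.

Since $2\min\{u,v\}=u+v-|u-v|$, contraction also shows that a minimum of $\ell$ such terms has at most $\ell$ times this complexity, as in Ghosh et al. (2022). Symmetrization and comparison with $\bar f$ in (9) now give

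$$\mathbb E\,L(\hat f)-L_\ell\le12\,\ell B^2\sqrt{\log(2m+2)/n}+\lambda\ell R/n+\sigma^2/\sqrt n.$$

(Step 3) Theorem 1 holds for every list, so it applies to $\hat f$ given the sample. Moreover, $|\hat y-g_{\hat f}|\le B\|\hat p-p\|_1$. By Pinsker's inequality, the mean square of this difference is at most $2B^2\mathrm{KL}$. We conclude using $(u+v)^2\le2u^2+2v^2$ and $\sigma\le B$. ∎

For fixed $s$, $R$ and $\sigma$, taking $\lambda=O(\sqrt{n\log(m\ell)})$ and $\ell\asymp n^{1/8}$ makes the bracket $O(n^{-3/8})$, up to logarithms in $n$ and $m$. The last term depends on the classifier. It need not vanish for a multinomial logit.

## 6. Tight Results: Worst-Case Instances

An instance *forces error $c$* if, for some $\eta>0$, every list of $\ell$ models with $L(f)\le L_\ell+\eta$ has $\mathcal E(f)\ge c$. The instances below are exact, have one feature, and take $\mathcal F$ to be all affine functions. In each of them $X$ determines $J$, so (4) holds with equality.

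We use the following continuity property, with the convention $\Lambda(\emptyset)=D_0=\infty$.

**(C)** Consider a sequence of tuples of fixed length in which each entry either converges or tends to infinity in norm. Let $C$ be the set of finite limits. Then $\Lambda$ converges to $\Lambda(C)$. If $C\ne\emptyset$, then $b$ converges to $b(C)$.

For $C\ne\emptyset$, this follows from (5) and dominated convergence. For $C=\emptyset$, it follows from Fatou's lemma.

### 6.1. The True Number of Clusters

**THEOREM 4.** *In the exact model with $\ell\ge s$, every $f\in\mathcal F^\ell$ satisfies*

$$\mathcal E(f)\le\sigma^2\big(D_{\lfloor\ell/s\rfloor}-D_\ell\big)+L(f)-L_\ell.$$

*If $d=1$ and $\ell=s\ge2$, the first term equals $\sigma^2(1-D_\ell)$, and every smaller error is forced by some instance.*

**Proof.** The upper bound is a variance decomposition. For the lower bound, we make it impossible to both serve a niche and split the noise.

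(Step 1) If $|C|\le\ell$, then

$$\Lambda(C)-|b(C)|^2=\mathbb E\big|\epsilon-(q_C(\epsilon)+b(C))\big|^2\ge D_\ell.$$

Thus $\mathcal E(f)\le L(f)-D_\ell$ by (4). Shifting each true model by an optimal $\lfloor\ell/s\rfloor$-point set gives $L_\ell\le D_{\lfloor\ell/s\rfloor}$. This proves the upper bound.

(Step 2) Fix $0<t<1-D_\ell$. In the $(x,v)$-plane, place *anchors* at $(j\ell^k,j)$ for $1\le j\le\ell-1$ and $1\le k\le\ell$. Their abscissas are distinct. They lie on the $\ell-1$ *rows* $v=j$ and on the $\ell$ *rays* $v=x/\ell^k$.

Let $\mathcal G$ be the finite set of affine functions that pass through two anchors and miss the origin. Choose $\xi\in(0,1)$ so small that $|h(\xi)|>\xi$ for all $h\in\mathcal G$. At $x=\xi$, every ray takes a value in $[\rho,\xi)$, where $\rho=\xi/\ell^\ell$.

For large $M$, let $(X,V)$ equal each anchor with probability $1/M$, the *niche* $(\xi,0)$ with probability $t/(\rho M)^2$, and the origin otherwise. Put $Y=MV+\epsilon$. The true models are the $\ell$ constants $0,M,\dots,(\ell-1)M$.

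Let $\{c_k\}$ attain $D_\ell$. The list $f_k(x)=Mx/\ell^k+c_k$ has loss $D_\ell+t+o(1)$ as $M\to\infty$. Hence $\limsup L_\ell\le D_\ell+t<1$.

(Step 3) Take any lists $f^M$ with $L(f^M)\le L_\ell+1/M$. Pass to a subsequence on which $f_k^M(0)$ converges in $[-\infty,\infty]$ for each $k$, and so does $f_k^M(x)/M$ at the abscissa of each anchor. Say that model $k$ *covers* an anchor or the origin, $(x,v)$, if $f_k^M(x)/M\to v$. If a model covers two such points, then $f_k^M/M$ converges to the line through them.

Every anchor is covered, since otherwise the loss diverges. At least two models remain bounded at $0$, since otherwise (C) gives a limiting loss of at least $D_1=1$. These two models cover the origin, so neither converges to a row.

At most $\ell-2$ models therefore converge to rows, and some row is not a limit. Its $\ell$ anchors must be covered by $\ell$ different models, so every model covers exactly one of them. It follows that no model converges to any row, and hence every model covers exactly one anchor in each row.

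Every model now covers at least two points: two anchors if $\ell\ge3$, and an anchor and the origin if $\ell=2$. Each limit is thus a ray or a member of $\mathcal G$, and at least one limit is a ray.

At the niche, $Y/M\to0$ in probability. By the choice of $\xi$, the nearest model has a ray as its limit with probability tending to one. All values $f_k^M(\xi)/M$ are bounded, so $\liminf g_{f^M}(\xi)/M\ge\rho$. Since $\mathbb E[Y\mid X=\xi]=0$, we obtain $\liminf\mathcal E(f^M)\ge t$.

The lists were arbitrary and the argument applies to every subsequence. Any error below $t$ is therefore forced for large $M$. Finally, $t$ can be taken arbitrarily close to $1-D_\ell$. ∎

### 6.2. More Clusters

**THEOREM 5.** *For every $d\ge1$ and $\ell\ge s\ge2$, some exact instance with one feature and affine models forces error $a\sigma^2(s/\ell)^\kappa$.*

**Proof.** We first construct two-cluster examples for constant models. We then replicate them and make slopes useless.

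For a mixture $P=\sum_j\pi_j\mathcal N(\mu_j,I_d)$, write

$$\Lambda_P(C)=\sum_j\pi_j\Lambda(C-\mu_j),\qquad \mathcal B_P(C)=\sum_j\pi_j|b(C-\mu_j)|^2.$$

Call $C$ *$r$-optimal* if it minimizes $\Lambda_P$ among sets of at most $r$ points, and denote that minimum by $\Lambda_P^r$. Let $e_1$ be the first coordinate vector.

(Step 1) *For each $N\ge2$, some two-component $P$ has $\mathcal B_P(C)\ge aN^{-1-2/d}$ for all $1\le r\le N$ and all $r$-optimal $C$.*

For $r\ge2$, a set attaining $D_{r-1}$ has $\Psi\le D_{r-1}-D_r\le d$. Lemma 1 and (6) then give $D_{r-1}-D_r\ge ar^{-1-2/d}$. We may thus choose $t=aN^{-1-2/d}$ smaller than $D_{r-1}-D_r$ for all $r\le N$.

Let $P$ put weight $t/M^2$ on the mean $Me_1$ and the rest on the mean $0$. As $M\to\infty$, we have $\limsup\Lambda_P^r\le D_r+t<D_{r-1}$. By (C), all points of $r$-optimal sets remain bounded. For such sets $|b(C-Me_1)|=M+O(1)$, so $\mathcal B_P(C)\ge t/2$ once $M$ is large.

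(Step 2) *For $P=\frac12\mathcal N(e_1,I_d)+\frac12\mathcal N(-e_1,I_d)$, there is an $r_0$, depending only on $d$, such that $\mathcal B_P(C)\ge ar^{-4/d}$ for all $r\ge r_0$ and all $r$-optimal $C$.*

Let $p$ be the density of $P$. Put $H=\tanh y_1$ and $u=y_1H-1\ge-1$. By (5), the first coordinate of $b(C-e_1)-b(C+e_1)$ equals $\int u\,p\,\delta_C^2$. Hence

$$\mathcal B_P(C)\ge\tfrac14\Big(\int u\,p\,\delta_C^2\Big)^2.$$

The following perturbation recovers the special case that we need of a result of Bucklew (1984). Let $C_r$ be $r$-optimal, and apply (6) to both $p$ and $(1+tu)p$, with $0<t<1$. This gives

$$\liminf_r\ r^{2/d}\int u\,p\,\delta_{C_r}^2\ \ge\ Q_d\,\frac{\|(1+tu)p\|_\gamma-\|p\|_\gamma}t.$$

As $t\downarrow0$, the right side tends to $Q_d\|p\|_\gamma^{1-\gamma}\int up^\gamma$. Now $\partial_1p=(H-y_1)p$ and $\int\partial_1(Hp^\gamma)=0$. Together these yield

$$\int up^\gamma=(1-\gamma)\int H(y_1-H)\,p^\gamma>0,$$

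because $H$ and $y_1-H$ have the same sign. The claim follows.

(Step 3) *Some mixture with at most $s$ components has $\mathcal B\ge a(s/\ell)^\kappa$ at every $\ell$-optimal set.*

Let $h=\lfloor s/2\rfloor$ and $N=\lfloor2\ell/h\rfloor\le6\ell/s$. Fix a two-component $P$, and let $P^M$ be the average of its translates by $iMe_1$, for $i=1,\dots,h$.

Take any $\ell$-optimal tuples $C^M$ for $P^M$. Pass to a subsequence on which every entry of every $C^M-iMe_1$ converges or tends to infinity. Let $r_i$ entries converge for index $i$, and let $C_i$ be the set of their limits. An entry converges for at most one $i$, so $\sum_ir_i\le\ell$.

By (C), the optimal loss tends to $h^{-1}\sum_i\Lambda_P(C_i)$. Any sets $C_i'$ with at most $\ell$ points in total can be translated and combined into a competitor, whose loss is at most $h^{-1}\sum_i\Lambda_P(C_i')$. It follows that each $C_i$ is nonempty and $r_i$-optimal, and that

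$$h^{-1}\sum_i\Lambda_P(C_i)\le\Lambda_P^{\lfloor\ell/h\rfloor}.$$

Again by (C), $\mathcal B_{P^M}(C^M)\to h^{-1}\sum_i\mathcal B_P(C_i)$. At least half of the indices have $r_i\le N$.

With $P$ from Step 1, the limit is at least $aN^{-1-2/d}$. This suffices if $d\le2$, and also if $\ell/s$ is bounded by a constant depending on $d$.

Otherwise, take $P$ from Step 2. Once $\ell/s$ exceeds such a constant, (6) gives $\Lambda_P^{\lfloor\ell/h\rfloor}\le\Lambda_P^{r_0}/4$. Then at most a quarter of the indices have $r_i<r_0$. At least a quarter therefore have $r_0\le r_i\le N$, and the limit is at least $aN^{-4/d}$. In both cases, a sufficiently large $M$ gives the required mixture.

(Step 4) Let $P=\sum_j\pi_j\mathcal N(\mu_j,I_d)$ now denote the mixture from Step 3. Partition $[0,1)$ into intervals $I_j$ of lengths $\pi_j$. For an integer $M$, let $X$ be uniform on $[0,1]$, and set $J=j$ when the fractional part of $MX$ lies in $I_j$. Put $Y=\mu_J+\epsilon$. Constant models show that $L_\ell\le\Lambda_P^\ell$.

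Let $\chi_j^M(x)$ indicate that $J=j$ at $X=x$. By periodicity, $\int\chi_j^M\varphi\to\pi_j\int\varphi$ for every bounded measurable $\varphi$. Truncation and dominated convergence then give

$$\liminf_M\int\chi_j^M\varphi^M\ge\pi_j\int\varphi\quad\text{whenever }0\le\varphi^M\to\varphi\text{ almost everywhere.}\tag{10}$$

Take any affine lists $f^M$ with $L(f^M)\le L_\ell+1/M$. Along a subsequence, each $f_k^M$ either converges or tends to infinity in norm at all but at most one $x$. To see this, normalize unbounded coefficients and note that a nonzero affine map has at most one zero.

Let $C(x)$ be the set of finite limits at $x$. By (C) and (10),

$$\int_0^1\Lambda_P(C(x))\,dx\le\liminf L(f^M)\le\Lambda_P^\ell.$$

Thus $C(x)$ is $\ell$-optimal for almost every $x$. Using (4), (C) and (10) once more,

$$\liminf\mathcal E(f^M)\ge\int_0^1\mathcal B_P(C(x))\,dx\ge a(s/\ell)^\kappa.$$

Half of this error is therefore forced for large $M$. ∎

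## 7. Conclusion

Under Gaussian noise and exact label probabilities, we have determined how much clustering error reaches the cluster-while-estimate forecast in the worst case. For scalar sales, the true number of clusters can leave a squared bias close to the entire noise variance, while over-clustering reduces it cubically. The extra clusters mostly subdivide noise, so they should not be read as market segments.

These are worst-case statements, and we have not tested them on sales data. The constants in the cubic law are large and not optimized. The lower bounds concern exact label probabilities, and we do not claim that the finite-sample rate is minimax. It remains open to bound the classifier term for specific classifiers as the number of clusters grows.
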